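\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{consequence}{Consequence}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\jm}{\underline{j}}

\title{Finite-resolution $p$-leaders: limits of the closed-form correction and a self-calibrated replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wavelet $p$-leaders are sums over infinitely many scales, and truncating them at the resolution of the data biases their structure functions. Leonarduzzi, Wendt, Abry, Jaffard and Melot conjectured that one closed-form factor removes this bias for all processes. We show that, at every order $q\notin\{0,p\}$, no factor determined by the laws of the individual wavelet coefficients can do so. We then measure the factor on the data instead. The resulting estimate recovers the infinite-resolution structure function from one realization, in probability and uniformly over scales, whenever any factor depending on the number of available finer scales does. We verify this condition, and identify the true factors, for four one-dimensional families: multiplicative random wavelet series, random wavelet cascades, selfsimilar processes with ergodic increments, and the lognormal Brownian multifractal random walk. Each result holds under moment conditions and in an explicit range of orders. For the last two families, negative orders may require discarding a fixed number of finest scales. For random wavelet cascades and fractional Brownian motion, at orders $q\notin\{0,p\}$ in that range, the conjectured correction does not improve the rate at which the bias decays across scales.
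\end{abstract}

\section{Introduction}

\paragraph*{Multifractal analysis and $p$-leaders}
Multifractal analysis describes the local regularity of a signal through the power laws obeyed by its structure functions, that is, by the $q$-th sample moments of multiscale quantities. When regularity is measured in an $L^p$ sense, the appropriate quantities are the $p$-leaders \cite{PartI,PartII}. A $p$-leader aggregates the wavelet coefficients near a given position, at a given scale and at every finer one.

\paragraph*{Finite-resolution effect}
Data stop at a finest scale $J$, so a $p$-leader at scale $j$ can be computed only to depth $m=J-j$. This depth varies along the regression range and distorts the power laws. Building on \cite{PartII}, Leonarduzzi \emph{et al.} \cite{LWAJM} conjectured that the distortion is a universal factor, which depends on the process only through its wavelet scaling exponent $\eta(p)$. They proved this for deterministic cascades. For multiplicative random wavelet series (MRWS), they bounded the expected structure functions at integer multiples of $p$, and extended the bounds under a smoothness assumption. For random wavelet cascades (RWC), they treated $q=p$ and $q=2p$ in expectation. At $q=2p$ they found an additional factor, which they regarded as a higher-order term. Fractional Brownian motion (fBm), stable L\'evy processes and multifractal random walks (MRW) were studied by simulation.

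\paragraph*{Related work}
Esser, Lambert and Vedel \cite{ELV} have since determined the $p$-spectrum and the $p$-scaling function of random wavelet series, at infinite resolution. Ben Nasr, Halconruy and Jaffard \cite{BHJ} studied the distribution of log-leaders. For structure functions built on increments, which involve no truncation, convergence on one realization is known for cascades \cite{OW} and for MRW \cite{Duv,LS}. We know of no earlier proof that a correction of truncated $p$-leaders is consistent for these random models.

\paragraph*{Goals, contributions and outline}
Our aim is to decide the conjecture and to replace it by a theorem. Section~\ref{sec:def} fixes notation. Section~\ref{sec:est} defines a self-calibrated correction and shows that it is consistent whenever some depth-dependent factor is (Theorem~\ref{th:univ}). Section~\ref{sec:models} identifies the true factors for four families of processes, under the moment and range conditions stated there. In particular, the MRWS bounds of \cite{LWAJM} become an exact limit for real $q>0$, and the RWC results extend from two orders to real orders of both signs. Section~\ref{sec:cons} deduces that the new correction is consistent for these families (Theorem~\ref{th:main}), and that no formula based on marginal laws can be universal. Proofs are gathered in the Appendix.

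\section{Multifractal analysis and $p$-leaders}
\label{sec:def}

Let $\psi$ be a bounded, compactly supported orthonormal wavelet on $\mathbb R$, with $\int\psi=0$. The wavelet coefficients of $X$ are $e_{j,k}=2^j\int X(x)\psi(2^jx-k)\,dx$. Those with $j\le J$ are assumed to be observed exactly. Throughout,
\[
0<p<\infty,\qquad q\ne0,\qquad s=q/p .
\]
For $m\in\{0,1,\dots,\infty\}$ and $j\ge2$, put
\begin{equation}
L_m(j,k)=\sum_{l=0}^{m}2^{-l}\sum_{k'=(k-1)2^l}^{(k+2)2^l-1}|e_{j+l,k'}|^p,
\qquad
S_m(j)=\frac1{n_j}\sum_{k=1}^{n_j}L_m(j,k)^s,\qquad n_j=2^j-2 .
\end{equation}
Thus $L_\infty^{1/p}$ is the $p$-leader, $S_\infty(j)$ is its structure function of order $q$, and $S_{J-j}(j)$ is the finite-resolution structure function. The two border leaders of $[0,1]$ are discarded. The calculations in \cite{LWAJM} use \emph{restricted} leaders, based on one dyadic interval instead of three. We use the full definition unless stated otherwise.

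We fix a coarsest scale $\jm\ge2$ and a minimal depth $m_0$ such that $0<L_{m_0}(j,k)\le L_\infty(j,k)<\infty$ almost surely (a.s.) for $j\ge\jm$. By default, $\jm=2$ and $m_0=0$.

\section{Finite-resolution effects and estimation}
\label{sec:est}

\subsection{Finite-resolution factors}

An estimate $\tilde S_J(j)$ is called \emph{consistent} if
\begin{equation}\label{eq:cons}
\max_{\jm\le j\le J-m_0}\Bigl|\log\frac{\tilde S_J(j)}{S_\infty(j)}\Bigr|\longrightarrow0
\quad\text{in probability as }J\to\infty .
\end{equation}
We call $X$ \emph{correctable} at order $q$, with \emph{factors} $(\Gamma_m)_{m\ge m_0}$, if $S_{J-j}(j)/\Gamma_{J-j}$ is consistent. The $\Gamma_m$ may be any random variables in $(0,\infty)$. They may depend on the law of $X$, and even on its unobserved coefficients. Taking $j=J-m$ shows that they are unique:
\begin{equation}\label{eq:Gamma}
\Gamma_m=\lim_{j\to\infty}S_m(j)/S_\infty(j)\quad\text{in probability.}
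\end{equation}

Suppose that $\E|e_{j,k}|^p$ is proportional to $2^{-j\eta(p)}$, with $\eta(p)>0$, and set
\begin{equation}
\rho=2^{-\eta(p)},\qquad \gamma_m=\sum_{l=0}^m\rho^l,\qquad
\Gamma_m^*=(\gamma_m/\gamma_\infty)^s=(1-\rho^{m+1})^s .
\end{equation}
The correction of \cite[Eqs.~(8)--(10)]{LWAJM} divides $S_{J-j}(j)$ by $\gamma_{J-j}^s$. Up to the constant $\gamma_\infty^s$, which does not affect scaling, the conjecture therefore predicts that $X$ is correctable with $\Gamma_m=\Gamma_m^*$.

\subsection{Self-calibrated estimates}

At a scale $j_0$ well below $J$, leaders are available to a large depth. They can also be truncated on purpose at the smaller depth $J-j$, and the effect of doing so can be measured. This suggests the estimate
\begin{equation}\label{eq:hat}
\hat S_J(j)=
\begin{cases}
S_{J-j}(j)\,\dfrac{S_{J-j_0}(j_0)}{S_{J-j}(j_0)}, & j\ge j_0,\\[2mm]
S_{J-j}(j), & j<j_0 .
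\end{cases}
\end{equation}
Here $j_0=j_0(J)$ is any sequence with $j_0\to\infty$ and $J-j_0\to\infty$, for instance $\lfloor J/2\rfloor$. Only observed coefficients enter \eqref{eq:hat}, and $\eta(p)$ is not needed.

\begin{theorem}\label{th:univ}
If $X$ is correctable at order $q$, then $\hat S_J$ is consistent.
\end{theorem}

In particular, \eqref{eq:hat} is consistent wherever the conjectured correction is. The proof, in Appendix~\ref{app:univ}, uses only the monotonicity of leaders in $m$.

\paragraph*{Remark 1}
Measuring a finite-size distortion where it is observable, and transferring it by scale invariance, is familiar in lattice simulations \cite{Sokal}. Ratios of structure functions are used in \cite{OW,LS} to cancel unknown prefactors. Estimate \eqref{eq:hat} applies these ideas to the truncation depth.

\section{Theoretical results}
\label{sec:models}

The first two models are built from a positive, nonconstant random variable $W$. We assume that $\eta(u)=-\log_2\E W^u$ is finite on an open interval containing $0$, $p$ and $q$, and that $\eta(p)>0$. The function $\eta$ is strictly concave, and $\eta(0)=0$. Put
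\begin{equation}
\phi(t)=2^{1-t-\eta(tp)},\qquad D(q)=1+q\eta'(q)-\eta(q).
\end{equation}
The condition $D(q)>0$ defines the usual range of orders in which sample moments scale like expectations \cite{OW}.

\subsection{Multiplicative Random Wavelet Series}

\subsubsection{Construction}
The $e_{j,k}$, $0\le k<2^j$, are independent, and $e_{j,k}$ is distributed as a product of $j$ independent copies of $W$ \cite{AJ,LWAJM}.

\subsubsection{$p$-leader analysis}
\begin{proposition}\label{prop:rws}
For an MRWS:
\begin{enumerate}
\item[(i)] For $q>0$ and $0\le m\le\infty$,
\begin{equation}\label{eq:rws}
\lim_{j\to\infty}2^{j\eta(q)}\,\E S_m(j)=3\sum_{l=0}^m\phi(s)^l .
\end{equation}
\item[(ii)] If $q>0$, $D(q)>0$ and $\phi(s)<1$, the series is correctable, with $\Gamma_m=1-\phi(s)^{m+1}$.
\item[(iii)] For finite $m$, the ratio $S_m(j)/S_\infty(j)$ tends in probability to $0$ if $q>0$, $D(q)>0$ and $\phi(s)\ge1$. It tends to $\infty$ if $q<0$. In both cases the series is not correctable.
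\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rws}. It rests on the fact that a positive moment of a leader is carried by the event that one of its terms dominates.

\subsubsection{Remarks}
For restricted leaders, the same proof gives \eqref{eq:rws} without the factor $3$. The ratio bounded in \cite[Prop.~3]{LWAJM} therefore tends to $\gamma_m^{-s}\sum_{l\le m}\phi(s)^l$, whereas the lower bound given there tends to $0$ when $s>1$. Since $1-\Gamma_m^*\sim s\rho^{m+1}$, the sequence in (ii) equals $(\Gamma_m^*)$ only if $q=p$.

\subsection{Random Wavelet Cascades}

\subsubsection{Construction}
Here $e_{0,0}=1$. Each of $e_{j+1,2k}$ and $e_{j+1,2k+1}$ is obtained by multiplying $e_{j,k}$ by a new independent copy of $W$ \cite{ABM}.

\subsubsection{$p$-leader analysis}
\begin{proposition}\label{prop:rwc}
For an RWC:
\begin{enumerate}
\item[(i)] Fix $j\ge2$ and let $F_m=\E S_m(j)/(\gamma_m^s\,\E S_0(j))$ for finite $m$. If $q=p$, then $F_m=1$. Otherwise, $s(s-1)F_m$ is strictly increasing in $m$.
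\item[(ii)] If $D(q)>0$, the cascade is correctable, with the deterministic factors \eqref{eq:rep}.
\item[(iii)] If $D(q)>0$ and $q\ne p$, then $s(s-1)\Gamma_m/\Gamma^*_m$ is strictly increasing in $m$, and $\Gamma_m\ne\Gamma_m^*$ for every finite $m$. As $m\to\infty$,
\begin{equation}\label{eq:exp}
\Gamma_m=1-s\beta\rho^{m+1}+o(\rho^m),\qquad
\frac{\Gamma_m}{\Gamma_m^*}=1-s(\beta-1)\rho^{m+1}+o(\rho^m),
\end{equation}
where $0\le\beta<1$ if $q<p$, and $1<\beta<\infty$ if $q>p$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:rwc}, writes a normalized leader as a weighted average of a martingale. Such averages are known to increase in the convex order \cite{HPRY}. We need a strict and quantitative form of this fact, which we prove directly.

\subsubsection{Remarks}
By \eqref{eq:exp}, the error left by the conjectured correction is not of higher order. The correction only replaces the constant $\beta$ by $\beta-1$. This is still a large gain when $\beta$ is close to $1$, so there is no conflict with the simulations of \cite{LWAJM}.

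\subsection{Selfsimilar processes}

\subsubsection{Construction}
Let $X$ be a c\`adl\`ag $H$-selfsimilar process on $\mathbb R$, $H>0$, whose increments are stationary and ergodic under the unit shift. Examples are fBm and the symmetric $\alpha$-stable L\'evy process, $0<\alpha<2$, for which $H=1/\alpha$. Write $L_m=L_m(0,0)$.

\subsubsection{$p$-leader analysis}
\begin{proposition}\label{prop:ss}
\begin{enumerate}
\item[(i)] Suppose that $\E|e_{0,0}|^u<\infty$ for some $u>\max(q,0)$ with $H>1/u-1/p$, and that $\E L_{m_0}^{-t}<\infty$ for some $t>\max(-s,0)$. Then $X$ is correctable, with $\Gamma_m=\E L_m^s/\E L_\infty^s$.
\item[(ii)] Let $3(2^{m_0+1}-1)>-q$. These hypotheses hold for fBm for all $p$ and $q$, and for the symmetric $\alpha$-stable process for all $p$ and all $q<\alpha$.
\item[(iii)] For fBm, and for the stable process when $\max(p,q)<\alpha$, the expansions \eqref{eq:exp} hold with $\rho=2^{-pH}$ and
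\[
\beta=\E L_\infty\,\E L_\infty^{s-1}/\E L_\infty^s .
\]
Here $\beta>1$ if $q<p$, and $\beta<1$ if $q>p$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ss}. The conjecture thus fails for fBm at every $q\notin\{0,p\}$. At large depths, its error has the opposite sign to the one found for RWC.

\subsection{Multifractal Random Walk}
\label{sec:mrw}

\subsubsection{Construction}
We use the lognormal model of \cite{BM}, with $0<\lambda^2<1/2$ and integral scale $T$. The processes $\omega_r$, $0<r\le T$, are continuous, jointly stationary and jointly Gaussian. They have independent increments as $r$ decreases, satisfy $\E e^{2\omega_r(x)}=1$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\omega_r(0),\omega_r(x))=\lambda^2
\begin{cases}\log(T/r)+1-|x|/r,&|x|\le r,\\ \log^+(T/|x|),&|x|>r.\end{cases}
\end{equation}
Let $\mu=\lim_{r\to0}e^{2\omega_r(x)}dx$. Given $\omega$, the noise $dX$ is Gaussian white noise with control measure $\mu$. Put $\eta(u)=u/2-\lambda^2u(u-2)/2$, so that $D(q)=1-\lambda^2q^2/2$. We use three standard facts \cite{BM,RV}.
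\begin{itemize}
\item[(M1)] For a bounded open interval $I\ne\emptyset$, $\E\mu(I)^t<\infty$ for every real $t<1/(2\lambda^2)$.
\item[(M2)] For $0<a\le1$, on an interval of length at most $T$, $\mu(a\,\cdot)$ has the law of $\Omega_a\mu(\cdot)$. Here $\Omega_a$ is lognormal and independent of $\mu$, and $\E\Omega_a^{u/2}=a^{\eta(u)}$.
\item[(M3)] If $\lambda^2q^2<2$, then $Z_r=\int_0^1e^{q\omega_r(x)}dx/\E e^{q\omega_r(0)}$ converges a.s., as $r\to0$, to some $Z\in(0,\infty)$.
\end{itemize}

\subsubsection{$p$-leader analysis}
\begin{proposition}\label{prop:mrw}
Let $p<1/\lambda^2$ and $|q|<\sqrt2/\lambda$. There are $\jm$, depending on $\psi$ and $T$, and $m_0$, with $m_0=0$ if $q>0$, such that the MRW is correctable, with
\[
\Gamma_m=\E L_m(\jm,0)^s/\E L_\infty(\jm,0)^s .
\]
For each finite $m$, the equality $\Gamma_m=\Gamma_m^*$ holds only at isolated values of $q$ in $(0,\sqrt2/\lambda)$.
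\end{proposition}

The proof is in Appendix~\ref{app:mrw}. It extends to $p$-leaders the convergence known for increments \cite{Duv,LS}.

\section{Estimation of scaling parameters}
\label{sec:cons}

\subsection{Validity of the two corrections}

Theorem~\ref{th:univ} and Propositions~\ref{prop:rws}--\ref{prop:mrw} give the following replacement for the conjecture.

\begin{theorem}\label{th:main}
For the models of Section~\ref{sec:models}, the estimate \eqref{eq:hat} satisfies \eqref{eq:cons} in each of the following cases, with $\jm$ and $m_0$ as specified there:
\begin{enumerate}
\item[(a)] MRWS, with $q>0$, $D(q)>0$ and $\eta(q)+q/p>1$;
\item[(b)] RWC, with $D(q)>0$;
\item[(c)] selfsimilar processes as in Proposition~\ref{prop:ss}(i), including fBm for all $q\ne 0$ and symmetric $\alpha$-stable processes for $q<\alpha$;
\item[(d)] MRW, with $p<1/\lambda^2$ and $|q|<\sqrt2/\lambda$.
\end{enumerate}
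\end{theorem}

A better formula in terms of $\eta$ could not achieve this.

\begin{consequence}\label{cons:nogo}
There are two cascades in which each $e_{j,k}$ has the same law, with the following property. For every $p$, every $q\notin\{0,p\}$ and every finite $m$, no deterministic sequence $(c_j)$ makes $c_jS_m(j)/S_\infty(j)$ tend to $1$ in probability for both.
\end{consequence}

\begin{IEEEproof}
Let $0<w_0<w_1<1$. The first cascade is the RWC with $W$ uniform on $\{w_0,w_1\}$. Here $D(q)$ is the binary entropy of $w_0^q/(w_0^q+w_1^q)$, so it is positive. By Proposition~\ref{prop:rwc}, $S_m(j)/S_\infty(j)\to\Gamma_m\ne\Gamma_m^*$. In the second cascade, each node independently gives its children the multipliers $(w_0,w_1)$ or $(w_1,w_0)$, with equal probabilities. The marginal laws are unchanged. Now $L_m=\gamma_mL_0$, so $S_m(j)/S_\infty(j)=\Gamma_m^*$.
\end{IEEEproof}

\subsection{Regression at the finest scales}

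Let $\zeta(q)=qH$ in case (c), and $\zeta(q)=\eta(q)$ in the other cases. Fix integers $m_0\le m_1<m_2$. Let $\hat\zeta$ be minus the least-squares slope of $\log_2\hat S_J(j)$ over $J-m_2\le j\le J-m_1$. Define $\zeta^*$ in the same way from $S_{J-j}(j)/\Gamma^*_{J-j}$.

\begin{consequence}
In each case of Theorem~\ref{th:main}, $\hat\zeta\to\zeta(q)$ in probability. In case (b) with $q\ne p$, $\zeta^*-\zeta(q)$ converges in probability to a nonzero constant with the sign of $q(q-p)$.
\end{consequence}

\begin{IEEEproof}
The Appendix shows that, in each case, $2^{j\zeta(q)}S_\infty(j)$ has a positive finite limit in probability. Together with \eqref{eq:cons}, this gives the first claim. By \eqref{eq:Gamma}, $\zeta^*-\zeta(q)$ tends to the least-squares slope of $m\mapsto\log_2(\Gamma_m/\Gamma_m^*)$ on $[m_1,m_2]$. Proposition~\ref{prop:rwc}(iii) gives its sign.
\end{IEEEproof}

\paragraph*{Remark 2 (log-cumulants)}
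In cases (c) and (d), let $C_m(n,j)$ be the $n$-th cumulant of $p^{-1}\log L_m(j,k)$, and let $c(n)=\zeta^{(n)}(0)$. Selfsimilarity, or (M2), gives
\[
C_m(n,j)-C_m(n,j_0)=c(n)\log2^{j_0-j}\qquad(j\ge j_0\ge\jm,\ m\ge m_0).
\]
Hence the analogue of \eqref{eq:hat}, namely $C_{J-j}(n,j)-C_{J-j}(n,j_0)+C_{J-j_0}(n,j_0)$, is exactly affine in $j$. Sample means are unbiased, so the resulting regression estimate of $c(1)$, over any range in $[j_0,J-m_0]$, is unbiased at every finite $J$.

\section{Conclusions}

The finite-resolution bias of $p$-leaders depends on the dependence between wavelet coefficients, so it cannot be read from $\eta$. It can nevertheless be measured on the data, and doing so succeeds whenever any depth-dependent factor succeeds.

Some questions remain. We give no rate in \eqref{eq:cons} and no finite-sample study. Our single-realization results do not cover fields, fractional MRW, or multiplicative models at orders with $D(q)\le0$. For MRWS at the orders of Proposition~\ref{prop:rws}(iii), no depth-dependent factor exists, and we make no claim for \eqref{eq:hat}.

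\appendices

\section{Proof of Theorem~\ref{th:univ}}
\label{app:univ}

Limits are in probability. Let $R_m(j)=\log(S_m(j)/S_\infty(j))$ and $g_m=\log\Gamma_m$. For fixed $j$, $|R_m(j)|$ decreases to $0$ as $m\to\infty$. By hypothesis,
\[
E_J=\max_{\jm\le j\le J-m_0}|R_{J-j}(j)-g_{J-j}|\to0 .
\]
Taking $j=J-m$ gives $R_m(j)\to g_m$, so $|g_m|$ is a.s. nonincreasing. Taking $j=\jm$ gives $g_m\to0$.

Let $E'_J=\sup_{m\ge m_0}|R_m(j_0)-g_m|$. For $m\ge M$, the term in this supremum is at most $|R_M(j_0)|+|g_M|$. Therefore
\[
E'_J\le\max_{m_0\le m\le M}|R_m(j_0)-g_m|+2|g_M| .
\]
Letting $J\to\infty$ and then $M\to\infty$ gives $E'_J\to0$.

For $j\ge j_0$ we have
\[
\log(\hat S_J(j)/S_\infty(j))=R_{J-j}(j)-R_{J-j}(j_0)+R_{J-j_0}(j_0).
\]
For $j<j_0$, the same logarithm equals $R_{J-j}(j)$. In both cases its modulus is at most $2E_J+E'_J+|g_{J-j_0}|$, which tends to $0$. \hfill$\blacksquare$

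\section{Auxiliary results}
\label{app:tools}

Constants $C,c>0$ and $\delta\in(0,1)$ may change from line to line and do not depend on $j$ or $k$. We write $\|\cdot\|_t$ for the norm of $\LL^t(\PP)$, and $t'$ for the conjugate exponent. We use the following classical results.
\begin{itemize}
\item \emph{von Bahr--Esseen} \cite{vBE}. For independent centered $\xi_i$ and $1\le t\le2$, $\E|\sum\xi_i|^t\le2\sum\E|\xi_i|^t$.
\item \emph{Harris} \cite{Harris}. Two coordinatewise nondecreasing functions of independent real variables have nonnegative covariance, when it exists.
\item \emph{Kahane--Peyri\`ere} \cite{KP}. Let $\tilde W>0$ have mean $1$, and consider the martingale of generation averages of the binary cascade with multiplier $\tilde W$. Its limit is a.s. positive if $\E\tilde W\log_2\tilde W<1$. It is bounded in $\LL^t$, $t>1$, if $\E\tilde W^t<2^{t-1}$.
\end{itemize}
The function $\chi(t)=t-1+\eta(tq)-t\eta(q)$ has $\chi(1)=0$ and $\chi'(1)=D(q)$. Thus
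\begin{equation}\label{eq:chi}
D(q)>0\quad\Longrightarrow\quad\chi(t)>0\ \text{ for $t>1$ close to $1$}.
\end{equation}

\begin{lemma}\label{lem:crit}
Let $\sigma_m(j)=S_m(j)/N_j$, where the $N_j>0$ may be random. Suppose that:
\begin{itemize}
\item[(A)] for each finite $m\ge m_0$, $S_m(j)/S_\infty(j)$ tends in probability to a constant $\Gamma_m\in(0,\infty)$;
\item[(B)] $\E|\sigma_m(j)-\sigma_\infty(j)|\le C\delta^m$ for all $m\ge m_0$ and $j\ge\jm$;
\item[(C)] either $\inf_j\sigma_\infty(j)>0$ a.s., or $\sup_j\E\sigma_\infty(j)^{-t}<\infty$ for some $t>0$.
\end{itemize}
Then $X$ is correctable with factors $\Gamma_m$.
\end{lemma}

\begin{IEEEproof}
Let $\Xi_{M,J}$ be the maximum of $|S_m(J-m)/S_\infty(J-m)-1|$ over $M\le m\le J-\jm$. Bound the maximum by the sum. Under the first alternative in (C), this gives $\E[\Xi_{M,J}\inf_j\sigma_\infty(j)]\le C\delta^M$. Under the second, let $v=\min(1,t)/2$. Subadditivity of $x^v$ and the Cauchy--Schwarz and Jensen inequalities give $\E\Xi_{M,J}^v\le C\sum_{m\ge M}\delta^{vm}$.

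In both cases, $\Xi_{M,J}\to0$ in probability as $M\to\infty$, uniformly in $J$. With (A), this also implies $\Gamma_m\to1$. Hence the depths $m\ge M$ contribute arbitrarily little to \eqref{eq:cons} when $M$ is large. The finitely many other depths are covered by (A).
\end{IEEEproof}

For $x,y>0$, real $s$ and $0<a\le1$, we have
\begin{equation}\label{eq:elem}
|x^s-y^s|\le C_s|x-y|^a(x^{s-a}+y^{s-a}).
\end{equation}
For $x<y\le2x$, this follows from the mean value theorem. For $y>2x$, use $x^s+y^s\le y^a(x^{s-a}+y^{s-a})$ and $y\le2(y-x)$.

\begin{lemma}\label{lem:tail}
Let $0<L_m\uparrow L_\infty$ be random variables, $m\ge m_0$. Suppose that $L_\infty$ has a finite moment of some order above $\max(s,0)$, and $L_{m_0}$ one of some order below $\min(s,0)$. If $\E(L_\infty-L_m)^v$ decays geometrically for some $v>0$, then so does $\E|L_\infty^s-L_m^s|$.
\end{lemma}

\begin{IEEEproof}
There is $w>1$ such that, for all small $a$, the variables $L_m^{s-a}$, $m_0\le m\le\infty$, are bounded in $\LL^w$. Choose such an $a$ with $aw'\le v$, and apply \eqref{eq:elem} and H\"older's inequality.
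\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:rws}}
\label{app:rws}

\paragraph*{Proof of (i)}
The variable $L=L_m(j,k)$ is a sum of independent terms $\xi_i=2^{-l}e_{j+l,k'}^p$. At depth $l$ they satisfy
\begin{equation}\label{eq:terms}
\sum_{i\text{ at depth }l}\E\xi_i^t=3\cdot2^{-j\eta(tp)}\phi(t)^l .
\end{equation}

For the lower bound, let $m$ be finite. We have
\[
L^s\ge\max_i\xi_i^s\ge\sum_i\xi_i^s-\sum_{i<i'}(\xi_i\xi_{i'})^{s/2}.
\]
The last sum has expectation $O(2^{-2j\eta(q/2)})$, which is $o(2^{-j\eta(q)})$ by strict concavity. The lower bound for $m=\infty$ follows by monotonicity.

For $s\le1$, the upper bound follows from $L^s\le\sum\xi_i^s$. Let $s>1$ and $m<\infty$. Write $L^s=\sum_i\xi_i(\xi_i+(L-\xi_i))^{s-1}$. Use $(x+y)^{s-1}\le(1+\epsilon)x^{s-1}+C_\epsilon y^{s-1}$ and the independence of $\xi_i$ and $L-\xi_i$. This gives
\[
\E L^s\le(1+\epsilon)\sum_i\E\xi_i^s+C_\epsilon\,\E L\,(\E L^s)^{1-1/s}.
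\]
By Young's inequality, after renaming $\epsilon$,
\begin{equation}\label{eq:ros}
\E L^s\le(1+\epsilon)\sum_i\E\xi_i^s+C_\epsilon(\E L)^s .
\end{equation}
The constant does not depend on the number of terms, so \eqref{eq:ros} extends to infinite sums. Finally, $(\E L)^s\le C2^{-js\eta(p)}=o(2^{-j\eta(q)})$, again by strict concavity.

\paragraph*{Proof of (ii)}
Assume for now only that $q>0$ and $D(q)>0$. Let $m$ be finite, or let $m=\infty$ and $\phi(s)<1$. Choose $t\in(1,2]$ as in \eqref{eq:chi}, with $\phi(st)<1$ in the latter case. Part (i) at order $tq$ gives $\E L^{st}\le C2^{-j\eta(tq)}$. Leaders whose indices $k$ are congruent modulo $3$ are independent. The von Bahr--Esseen inequality on each of the three classes gives
\[
\E\bigl|2^{j\eta(q)}(S_m(j)-\E S_m(j))\bigr|^t\le C2^{-j\chi(t)} .
\]
By the Borel--Cantelli lemma,
\begin{equation}\label{eq:rwsas}
2^{j\eta(q)}S_m(j)\to3\sum_{l\le m}\phi(s)^l\quad\text{a.s.}
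\end{equation}

When $\phi(s)<1$, this proves (A) and (C) with $N_j=2^{-j\eta(q)}$. Apply subadditivity, or \eqref{eq:ros}, to the terms of depth greater than $m$. By \eqref{eq:terms},
\[
\E(L_\infty-L_m)^s\le C2^{-j\eta(q)}(\phi(s)^m+\rho^{sm}).
\]
Condition (B) follows, by subadditivity if $s\le1$ and by H\"older's inequality if $s>1$. Lemma~\ref{lem:crit} applies.

\paragraph*{Proof of (iii)}
For $q>0$, we have $S_m/S_\infty\le S_m/S_{m'}$ for every finite $m'$. By \eqref{eq:rwsas}, the limit of the right side is arbitrarily small for large $m'$ when $\phi(s)\ge1$.

Let $q<0$ and $h=-\E\log_2W$. By Cram\'er's theorem, there is $K$ such that, for each small $\epsilon>0$ and all large $n$,
\[
\PP(e_{n,0}\ge2^{-n(h-\epsilon)})\ge2^{-K\epsilon^2n}.
\]
Take $l=\lceil3K\epsilon^2j\rceil\le j$ and $n=j+l$. The probability that no depth-$l$ coefficient of a given leader reaches this level is at most $\exp(-2^{K\epsilon^2j})$. Hence, if $\epsilon$ is small enough, with probability tending to $1$ all $k$ satisfy
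\[
L_\infty(j,k)^{1/p}\ge2^{-l/p-(j+l)(h-\epsilon)}\ge2^{-j(h-\epsilon/2)} .
\]
For fixed $m$, the law of large numbers gives $\PP(L_m(j,k)^{1/p}>2^{-j(h-\epsilon/4)})\to0$. By Markov's inequality, with probability tending to $1$ this event occurs for at most half of the $k$. Then $S_m(j)/S_\infty(j)\ge\frac12\,2^{j|q|\epsilon/4}$. In both cases \eqref{eq:Gamma} rules out correctability. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:rwc}}
\label{app:rwc}

\paragraph*{Representation}
Take three independent copies $(M_l^{(i)})_{l\ge0}$, $i=-1,0,1$, of the martingale $\rho^{-l}2^{-l}\sum_ke_{l,k}^p$. For a probability vector $a=(a_{-1},a_0,a_1)$, put
\[
M_l=\sum_ia_iM_l^{(i)},\qquad V_m=V_m(a)=\sum_{l=0}^m\rho^lM_l\ \ge1 .
\]
Given the multipliers down to scale $j$, the ratio $L_m(j,k)/L_0(j,k)$ is distributed as $V_m(a^{j,k})$, jointly in $m$, where $a^{j,k}_i=e_{j,k+i}^p/L_0(j,k)$. Consequently,
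\begin{equation}\label{eq:nu}
\E S_m(j)=\E S_0(j)\int\E V_m(a)^s\,\nu_j(da),
\end{equation}
where $\nu_j$ is the probability measure proportional to $\sum_k\E[L_0(j,k)^s;\,a^{j,k}\in\cdot\,]$. It does not depend on $m$.

\paragraph*{Proof of (i)}
Let $a$ have any law and be independent of the three cascades. Let $\mathcal F_l$ be generated by $a$ and the first $l$ generations. Put $\Delta_l=M_l-M_{l-1}$ and $U_m=V_m/\gamma_m$. Summation by parts gives $U_m=1+\sum_{l=1}^m(1-\gamma_{l-1}/\gamma_m)\Delta_l$. Hence $\E U_m=1$ and
\begin{equation}\label{eq:incr}
U_{m+1}-U_m=(\gamma_m^{-1}-\gamma_{m+1}^{-1})\sum_{l=1}^{m+1}\gamma_{l-1}\Delta_l .
\end{equation}

For $s\ne1$, the function $f(x)=x^s/(s(s-1))$ is strictly convex. Given $\mathcal F_{l-1}$, both $f'(U_m)$ and $\Delta_l$ are nondecreasing in the remaining multipliers, and $\Delta_l$ is centered. Harris's inequality gives $\E[f'(U_m)\Delta_l]\ge0$. These expectations are finite: $f'(U_m)$ is bounded if $s<1$, and H\"older's inequality applies if $s>1$.

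Since $W$ is nonconstant, $U_{m+1}\ne U_m$ with positive probability. Strict convexity and \eqref{eq:incr} yield
\begin{equation}\label{eq:conv}
\E f(U_{m+1})-\E f(U_m)>\E[f'(U_m)(U_{m+1}-U_m)]\ge(\gamma_m^{-1}-\gamma_{m+1}^{-1})\,\E[f'(U_m)\Delta_1]\ge0 .
\end{equation}
When $a$ has law $\nu_j$, \eqref{eq:nu} reads $F_m=\E U_m^s$. This proves (i).

\paragraph*{Proof of (ii)}
Assume $D(q)>0$. The derivative of $t^{-1}\log_2\phi(t)$ is $-D(tp)/t^2$, and $D$ is nonincreasing at positive arguments. If $s>1$, it follows that $\phi(s)<\phi(1)^s=\rho^s$. This is the Kahane--Peyri\`ere condition for $(M_l)$ to be bounded in $\LL^s$. In all cases, therefore, $\|V_\infty-V_m\|_{\max(1,s)}\le C\rho^m$, uniformly in $a$. It follows that
\begin{equation}\label{eq:Vtail}
\E|V_\infty^s-V_m^s|\le C\rho^m .
\end{equation}
Here we used H\"older's inequality if $s>1$, and the Lipschitz property of $x^s$ on $[1,\infty)$ if $s\le1$.

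Take $N_j=S_0(j)$. Then $\sigma_m(j)=\sum_k\pi_k(L_m(j,k)/L_0(j,k))^s$, with probability weights $\pi_k$ determined by the multipliers down to scale $j$. So \eqref{eq:Vtail} gives (B). Jensen's inequality and $V_\infty\ge1$ give $\E\sigma_\infty(j)^{-1/|s|}\le\gamma_\infty$, which is (C).

To prove (A), fix $m\le\infty$ and set $\Sigma_m(j)=2^{j(\eta(q)-1)}n_jS_m(j)$. We have $L_0(j,k)^s\le3^s\sum_ie_{j,k+i}^q$ if $s>0$, and $L_0(j,k)^s\le e_{j,k}^q$ if $s<0$. Thus $\E L_m(j,k)^s\le C2^{-j\eta(q)}$.

For $2\le n\le j$, group the leaders by their ancestor at scale $j-n$, and set aside the first and last leader of each group. This gives
\begin{equation}\label{eq:block}
\Sigma_m(j)=\sum_{k=0}^{2^{j-n}-1}z_k\xi_k+B,\qquad z_k=2^{(j-n)(\eta(q)-1)}e_{j-n,k}^q,\qquad B\ge0,\quad \E B\le C2^{-n}.
\end{equation}
The $\xi_k$ are independent copies of $\Sigma_m(n)$, independent of the $z_k$. Since $\E\sum z_k=1$, the sequence $\E\Sigma_m(n)$ increases to a limit $A_m\in(0,\infty)$.

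The sum $\sum z_k$ is the cascade martingale with $\tilde W=W^q/\E W^q$, for which $\E\tilde W\log_2\tilde W=1-D(q)<1$. It therefore converges a.s. to some $Z>0$. Also, $\E\sum z_k^t=2^{-(j-n)\chi(t)}$, so $\max z_k\to0$ in probability by \eqref{eq:chi}.

For fixed $n$, it follows that $\sum z_k(\xi_k-\E\xi_k)\to0$ in probability. Indeed, truncate the $\xi_k$ at a level $K$. The truncated part has conditional variance at most $K^2\max z_k\sum z_k$. The remainder has $\LL^1$ norm at most $2\E[\xi_0;\xi_0>K]$. Letting $j\to\infty$ and then $n\to\infty$ in \eqref{eq:block}, we obtain $\Sigma_m(j)\to A_mZ$ in probability. So (A) holds with $\Gamma_m=A_m/A_\infty$, and Lemma~\ref{lem:crit} applies.

Let $\nu$ be a weak limit point of $(\nu_j)$ on the compact simplex. The maps $a\mapsto\E V_m(a)^s$ are continuous by dominated convergence. Hence \eqref{eq:nu} gives
\begin{equation}\label{eq:rep}
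\Gamma_m=\frac{\E V_m^s}{\E V_\infty^s}=\Gamma_m^*\,\frac{\E U_m^s}{\E U_\infty^s},\qquad\text{where $a$ has law $\nu$.}
\end{equation}

\paragraph*{Proof of (iii)}
Strict monotonicity follows from \eqref{eq:conv} and \eqref{eq:rep}. As $\Gamma_m/\Gamma_m^*\to1$, this ratio never equals $1$.

Put $b_m=\E[V_m^{s-1}M_m]$. The quantity $(V_{m+1}^s-V_m^s)/s$ lies between $\rho^{m+1}V_m^{s-1}M_{m+1}$ and $\rho^{m+1}V_{m+1}^{s-1}M_{m+1}$, in an order fixed by the sign of $s-1$. By the martingale property, these bounds have expectations $\rho^{m+1}b_m$ and $\rho^{m+1}b_{m+1}$. So $(b_m)$ is monotone. It is bounded by $1$ if $s<1$, and by $\|V_\infty\|_s^{s-1}\sup_l\|M_l\|_s$ if $s>1$. Let $b\ge0$ be its limit. Summing the increments gives
\[
\E V_\infty^s-\E V_m^s=\frac{sb\rho^{m+1}}{1-\rho}+o(\rho^m).
\]
This is \eqref{eq:exp}, with $\beta=b/((1-\rho)\E V_\infty^s)$.

It remains to locate $\beta$. By dominated convergence, $\E[f'(U_m)\Delta_1]\to\E[f'(U_\infty)\Delta_1]$. The variable $\Delta_1$ is the sum of the terms $a_i(W_v^p/\rho-1)/2$ over the six first-generation multipliers $W_v$, where $i$ labels the cascade containing $v$. Given all other variables, $f'(U_\infty)$ is strictly increasing in $W_v$ when $a_i>0$. Hence $\E[f'(U_\infty)\Delta_1]>0$.

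Since $\gamma_m^{-1}-\gamma_{m+1}^{-1}\ge c\rho^m$, \eqref{eq:conv} now gives $\E f(U_\infty)-\E f(U_m)\ge c\rho^m$ for large $m$. By \eqref{eq:rep} and \eqref{eq:exp}, the left side equals
\[
\frac{\beta-1}{s-1}\,\E U_\infty^s\,\rho^{m+1}+o(\rho^m).
\]
Therefore $(\beta-1)/(s-1)>0$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:ss}}
\label{app:ss}

\paragraph*{Proof of (i)}
The array $(e_{j+l,k})_{l,k}$ has the law of $2^{-jH}(e_{l,k})_{l,k}$. Since $\int\psi=0$, the sequences $(e_{0,k})_k$ and $(L_m(0,k))_k$ are stationary and ergodic.

Let $Y_l$ be the depth-$l$ part of $L_\infty$, and put $r=u/p$. If $r\ge1$, Minkowski's inequality gives $\|Y_l\|_r\le C2^{-lpH}$. If $r<1$, subadditivity gives $\E Y_l^r\le C2^{l(1-r-uH)}$, and the exponent is negative by assumption. Thus $\E L_\infty^r<\infty$, and $\E(L_\infty-L_m)^r$ decays geometrically.

Take $N_j=2^{-jqH}$. Then $(\sigma_m(j))_m$ has the law of $(n_j^{-1}\sum_kL_m(0,k)^s)_m$. The ergodic theorem gives $\sigma_m(j)\to\E L_m^s$ in probability for $m_0\le m\le\infty$, which yields (A). Lemma~\ref{lem:tail} gives (B). Jensen's inequality gives $\E\sigma_\infty(j)^{-\tau}\le\E L_\infty^{-s\tau}$, which is finite for small $\tau>0$. This is (C).

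\paragraph*{Proof of (ii)}
For the positive moment, take $u$ large for fBm, and $u<\alpha$ close to $\alpha$ for the stable process.

For the negative moment, we show that any finite vector $\xi$ of distinct coefficients has a bounded density. For $\theta\ne0$, we have $\theta\cdot\xi=\int Xg_\theta$, where $g_\theta\ne0$ by orthogonality and $\int g_\theta=0$. For fBm, its variance is a positive multiple of $\int|\hat g_\theta(y)|^2|y|^{-2H-1}dy>0$. For the stable process, $\E e^{i\theta\cdot\xi}=\exp(-c\int|G_\theta|^\alpha)$, where $G_\theta\ne0$ is the compactly supported primitive of $g_\theta$. By homogeneity and compactness of the sphere, this is at most $\exp(-c|\theta|^\alpha)$, which is integrable.

The variable $L_m$ involves $n=3(2^{m+1}-1)$ coefficients, and $L_m\ge c_m|\xi|^p$. Hence $\E L_m^{-t}<\infty$ for $0<pt<n$.

\paragraph*{Proof of (iii)}
We can now take $r>\max(1,s)$. The variable $\rho^{-l}Y_l$ has the law of $2^{-l}\sum_{k=1}^{3\cdot2^l}|e_{0,k}|^p$. By the mean ergodic theorem, it tends in $\LL^r$ to $3\E|e_{0,0}|^p=(1-\rho)\E L_\infty$. Therefore $\rho^{-m-1}(L_\infty-L_m)\to\E L_\infty$ in $\LL^r$.

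Write $L_\infty^s-L_m^s=s\Lambda_m^{s-1}(L_\infty-L_m)$, with $L_m\le\Lambda_m\le L_\infty$. Then $\Lambda_m^{s-1}\to L_\infty^{s-1}$ in $\LL^{r'}$ by dominated convergence. For $s\ge1$, the domination uses $(s-1)r'\le r$. For $s<1$, it uses the negative moments found in (ii), at a large fixed depth. This proves \eqref{eq:exp} with the stated $\beta$.

Finally, $(1-\beta)\E L_\infty^s=\operatorname{Cov}(L_\infty,L_\infty^{s-1})$. Since $L_\infty\ge|e_{0,0}|^p$ is nonconstant, this covariance has the strict sign of $s-1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:mrw}}
\label{app:mrw}

\paragraph*{Moments}
Let $\Psi$ be the compactly supported primitive of $\psi$. Then $e_{j,k}=-\int\Psi(2^jx-k)\,dX(x)$. Given $\omega$, it is centered Gaussian with variance $v_{j,k}=\int\Psi(2^jx-k)^2\mu(dx)$. There is an integer $K$ such that $L_\infty(j,k)$ involves $dX$ only on $I_{j,k}=2^{-j}[k-K,k+K]$. Choose $\jm\ge2$ with $2K2^{-\jm}\le T$.

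If $q>0$, let $n=1$ and $m_0=0$. If $q<0$, fix an integer $n>4|q|+p$, and take $m_0$ so large that a leader contains $n$ coefficients of depth $m_0$ whose functions $\Psi$ have disjoint supports. Select $n$ such coefficients, at the same relative positions in every leader. For a given leader, let $h$ be the smallest value of $v^{p/2}$ among them. Let $P$ be the sum defining $L_\infty$, with each $|e|^p$ replaced by $v^{p/2}$.

By (M1), $h$ has all negative moments, since each $v$ is at least a constant times the mass of an interval. Let $1\le t<1/(p\lambda^2)$, so that $\eta(tp)>0$. By (M1), (M2) and Minkowski's inequality, the depth-$l$ part of $P$ has $\LL^t$ norm at most $C2^{-(j+l)\eta(tp)/t}$. Thus $P\in\LL^t$.

Write $\E_\omega$ for expectation given $\omega$. For $m_0\le m\le\infty$,
\begin{equation}\label{eq:cond}
\E_\omega L_m^t\le CP^t\quad(t\ge0),\qquad \E_\omega L_m^t\le Ch^t\quad(-n/p<t<0).
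\end{equation}
The first bound follows from Minkowski's or Jensen's inequality. The second holds because the $n$ selected coefficients are conditionally independent Gaussian variables.

By stationarity and (M2), $(L_m(j,k))_m$ has the law of $\Omega_a^{p/2}(L_m(\jm,0))_m$, with $a=2^{\jm-j}$ and $\Omega_a$ independent. Hence
\begin{equation}\label{eq:Am}
\E L_m(j,k)^s=A_m2^{-j\eta(q)},\qquad 0<A_m<\infty .
\end{equation}
Take $N_j=2^{-j\eta(q)}$. The same identity in law reduces (B) to the scale $\jm$. There $\E(L_\infty-L_m)\le C\rho^m$, and Lemma~\ref{lem:tail} applies. Conditions (A) and (C) will follow from
\begin{equation}\label{eq:mrwas}
2^{j\eta(q)}S_m(j)\to A_mZ\quad\text{a.s.},\qquad m_0\le m\le\infty,
\end{equation}
with $Z$ as in (M3). We prove this in two steps.

\paragraph*{Freezing the coarse field}
Fix $m$. By \eqref{eq:chi}, choose $t\in(1,2)$ and $\theta\in(0,1)$ such that $t|q|<\sqrt2/\lambda$ and $\chi(t)>(1-\theta)(t-1)$. Note that $\sqrt2/\lambda<1/\lambda^2$. Put $r=2^{-\theta j}$, and let $j$ be so large that $2K2^{-j}\le r\le T$.

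Let $dX'=e^{-\omega_r}dX$. Its control measure is $\lim_{\tilde r\to0}e^{2(\omega_{\tilde r}-\omega_r)}dx$. Thus $dX'$ is stationary and independent of $\omega_r$. By \eqref{eq:cov}, its restrictions to sets at mutual distance at least $r$ are independent. Write $L_k=L_m(j,k)$, let $L'_k$ be the same quantity for $X'$, and put
\[
G_k=e^{\omega_r(k2^{-j})},\qquad L''_k=G_k^pL'_k .
\]
We claim that
\begin{equation}\label{eq:freeze}
\E\bigl|L_k^{u/p}-(L''_k)^{u/p}\bigr|\le C2^{-j(\eta(u)+c)}\qquad\text{for }u\in\{q,tq\}.
\end{equation}

The variable $L_k''$ is computed from the noise $g\,dX$, where $g=G_ke^{-\omega_r}$. Let $\epsilon=\sup_{I_{j,k}}|\log g|$. By \eqref{eq:cov}, the increments of $\omega_r$ on $I_{j,k}$ are those of a Brownian motion with variance $2\lambda^2/r$ per unit time. So $2^{(1-\theta)j/2}\epsilon$ has a fixed law with Gaussian tails.

Let $e$ and $e''$ be corresponding coefficients of $dX$ and $g\,dX$, and let $v$ be the conditional variance of $e$. The conditional variance of $e''$ lies in $[e^{-2\epsilon}v,e^{2\epsilon}v]$, and that of $e''-e$ is at most $(e^\epsilon-1)^2v$. Therefore $L''_k$ satisfies \eqref{eq:cond} with an additional factor $e^{C\epsilon}$. Summing over coefficients also gives
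\[
\E_\omega|L_k-L''_k|\le C\epsilon^{p_1}e^{C\epsilon}P,\qquad p_1=\min(p,1).
\]

Apply \eqref{eq:elem} with exponent $u/p$ and $0<a<\min(1/2,|u|/p)$. The conditional Cauchy--Schwarz and Jensen inequalities give
\[
\E_\omega\bigl|L_k^{u/p}-(L''_k)^{u/p}\bigr|\le C\epsilon^{ap_1}e^{C\epsilon}Q,\qquad
Q=\begin{cases}P^{u/p},&u>0,\\ P^ah^{u/p-a},&u<0.\end{cases}
\]
For $u<0$, this uses $2(|u|/p+a)<n/p$, which holds by the choice of $n$.

The variable $Q$ is a functional of $\mu$ on $I_{j,k}$, homogeneous of degree $u/2$. For $w>1$ close to $1$, the moment bounds on $P$ and $h$ show that $Q\in\LL^w$, and (M2) gives $\|Q\|_w=C_w2^{-j\eta(wu)/w}$. Also,
\[
\|\epsilon^{ap_1}e^{C\epsilon}\|_{w'}\le C_w2^{-2cj},\qquad c=ap_1(1-\theta)/4 .
\]
Since $c$ does not depend on $w$, we may choose $w$ with $\eta(wu)/w>\eta(u)-c$. H\"older's inequality proves \eqref{eq:freeze}.

\paragraph*{Averaging}
By \eqref{eq:freeze}, and by \eqref{eq:Am} and its analogue at order $tq$,
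\begin{equation}\label{eq:prod}
\E G_0^q\,\E (L'_0)^s=(A_m+o(1))2^{-j\eta(q)},\qquad
\E G_0^{tq}\,\E (L'_0)^{ts}\le C2^{-j\eta(tq)} .
\end{equation}
Split the indices $k$ into residue classes modulo $\lceil r2^j\rceil+2K$. There are $O(r2^j)$ classes, each with $O(1/r)$ elements, and the $L'_k$ within a class are independent. Apply the von Bahr--Esseen inequality to each class, conditionally on $\omega_r$, and add the norms. This gives
\begin{equation}\label{eq:fluct}
2^{j\eta(q)}\Bigl\|\frac1{n_j}\sum_kG_k^q\bigl((L'_k)^s-\E (L'_0)^s\bigr)\Bigr\|_t
\le Cr^{1-1/t}2^{j(\eta(q)-\eta(tq)/t)}
=C2^{-j[\chi(t)-(1-\theta)(t-1)]/t}.
\end{equation}

Let $|x-y|\le2^{-j}$. Under the probability with density $e^{q\omega_r(x)}/\E G_0^q$, the increment $\omega_r(y)-\omega_r(x)$ is Gaussian, with mean and variance $O(2^{-j}/r)$. Hence $\E|e^{q\omega_r(y)}-e^{q\omega_r(x)}|\le C2^{-(1-\theta)j/2}\,\E G_0^q$. The two border cells contribute $O(2^{-j})$, and so
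\begin{equation}\label{eq:riem}
\Bigl\|\frac1{n_j}\sum_k\frac{G_k^q}{\E G_0^q}-Z_r\Bigr\|_1\le C2^{-(1-\theta)j/2}.
\end{equation}

The normalized errors in \eqref{eq:freeze}, \eqref{eq:fluct} and \eqref{eq:riem} have summable $\LL^1$ norms, so they tend to $0$ a.s. With \eqref{eq:prod} and (M3), this proves \eqref{eq:mrwas}. Lemma~\ref{lem:crit} gives correctability, with $\Gamma_m=A_m/A_\infty$.

\paragraph*{Comparison with the conjecture}
Fix a finite $m$ and work at scale $\jm$. The functions $s\mapsto\E L_m^s$ and $s\mapsto\E L_\infty^s$ are analytic for $0<\operatorname{Re}s<\sqrt2/(\lambda p)$. Suppose that $\Gamma_m=\Gamma_m^*$ on a set of orders with an accumulation point in $(0,\sqrt2/\lambda)$. By uniqueness of Mellin transforms, $L_m$ and $(1-\rho^{m+1})L_\infty$ then have the same law.

However, $L_\infty$ has all negative moments, by \eqref{eq:cond} with $n$ arbitrarily large. Given $\omega$, $L_m$ is at most a constant times the $p$-th power of the norm of a finite-dimensional centered Gaussian vector. Its negative moments of high order are therefore infinite, which is a contradiction. \hfill$\blacksquare$

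\end{document}
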